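# The Limits of Runtime Verification for LTL in Probabilistic Basic Parallel Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** No finite trace decides a liveness property. On a finite Markov chain, a monitor can still output verdicts that are almost surely correct from some moment on. Esparza and Fischer proposed extending this approach to probabilistic basic parallel processes (pBPPs), in which processes spawn other processes and never communicate. We study pBPPs whose next process is chosen uniformly at random. If propositions may compare process counts, then eventually correct monitors need not exist, for two independent reasons. First, we give a pBPP with one unknown probability $\theta$ and an LTL formula that almost surely holds if $\theta$ is irrational and almost surely fails if $\theta$ is rational. No monitor, computable or not, is eventually correct for all $\theta$. Second, we give a fully known pBPP with rational probabilities and a formula for which no algorithm is an eventually correct monitor. For propositions on actions, thresholds and remainders we prove the opposite. Every LTL formula has a monitor that sees only the propositions and is eventually correct on every pBPP in which no critical component is reachable from an immortal one. This class contains both counterexample systems and, for every set of rules, almost every choice of probabilities.

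## 1 Introduction

A monitor watches one execution of a system and reports, after each step, whether the execution satisfies a specification. The classical monitors for Linear Temporal Logic (LTL) commit to a verdict only when every continuation of the observed trace agrees with it [3]. On a liveness property like $\mathbf{GF}p$ they never commit.

Esparza and Fischer [10] showed that randomness in the system helps. Given a trace of an unknown finite Markov chain, their monitor bets on the chain of maximum likelihood, and almost surely it is wrong only finitely often. They propose to study infinite chains next, and the first class they name is that of probabilistic basic parallel processes. This class looks promising. Its processes are independent, and it has finitely many parameters, which can be estimated from the run. One might expect that it suffices to learn the parameters and read off the verdict.

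We show that both halves of this plan fail. The parameters cannot be learned well enough, and even when they are known the verdict cannot be computed in the limit. We also show that, in the systems exhibiting these failures and in almost all others, the cause is the ability of the specification to compare two quantities.

**Our setting.** In each step a uniformly chosen process is replaced by a random multiset of processes. Such systems are also known as generalized Pólya urns, and are the jump chains of continuous-time multi-type branching processes. Propositions may name the rule being applied, test a process count against a constant or modulo a constant, or compare counts. A monitor is *eventually correct* if almost surely only finitely many of its verdicts are wrong.

**Unknown probabilities.** We give a pBPP with a parameter $\theta$ and a formula with two comparisons whose probability, as a function of $\theta$, is the indicator of the irrational numbers (Theorem 1). This rules out every monitor, even one that sees the entire configuration and has unlimited computing power. The maximum likelihood verdict is eventually always wrong for almost every $\theta$.

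**Known probabilities.** With rational probabilities, a fixed set of rules and a fixed formula with comparisons, it is $\Pi_2$-hard to decide from the initial configuration whether the formula has probability 1 or 0 (Theorem 2). So there is one known pBPP that no algorithm can monitor (Corollary 1).

**Properties without comparisons.** Call a pBPP *tame* if no critical component is reachable from an immortal one (Definition 1). For every formula without comparisons we give a monitor that is eventually correct on all tame pBPPs (Theorem 3). It knows neither the rules nor a bound on their probabilities. It only records which states of an automaton were visited between steps $2^{\sqrt{\log n}}$ and $n$. A window starting at $n^\varepsilon$ is not enough (Proposition 1). We do not settle the comparison-free case for pBPPs that are not tame, and we provide verdicts only, without a confidence score.

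**Related work.** The monitor of [10] builds on work on statistical model checking and enforcement for finite chains [7, 12]. Esparza and Grande [11] test partially observed finite chains by inspecting the second half of the trace. Our monitor uses their idea with a longer window, and the new part is its correctness on infinite chains.

Bonnet, Kiefer and Lin [4] proved that almost-sure coverability is decidable for pBPPs and that almost-sure reachability of semilinear sets is not. Letting the specification check a guessed computation of a counter machine is a standard technique (see also [9]). These undecidability results are no obstacle to monitoring, since "true once the target has been seen" is eventually correct for every reachability property. Recent work approximates coverability probabilities of Galton–Watson processes [13]. LTL on the *branches* of a branching process is decidable [19], whereas a monitor observes their interleaving.

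Our proofs borrow several ideas. Telling rational from irrational parameters, and the topological obstacle to doing so, go back to Cover [6] and Dembo and Peres [8]. Oscillation in cyclic urns is well known [17]. Races between rare events were used by Freivalds [15]. Lemma 4 is an estimate in the tradition of Kesten and Stigum [18], and analysing a chain through the orders of magnitude of its rates follows Tsitsiklis [23].

## 2 Preliminaries and setting of the paper

**Probabilistic BPPs.** A pBPP consists of a finite set $\Gamma$ of *types*, a finite set of named *rules* $X\to\beta$ with $X\in\Gamma$ and $\beta\in\mathbb N^\Gamma$, and an initial *configuration* in $\mathbb N^\Gamma$. Rules have positive real probabilities, which add up to 1 for each $X$. We omit probabilities equal to 1, and write $\#X$ for the number of processes of type $X$.

In a step, a uniformly chosen process *fires*: it is replaced by the right-hand side of a random rule for its type. This is the "process" scheduler of [4]. The empty configuration repeats a dummy rule. A *run* is a sequence $(\alpha_0,r_0)(\alpha_1,r_1)\cdots$, where $r_n$ is the rule applied to the configuration $\alpha_n$.

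**Linear Temporal Logic.** We use LTL with the operators $\mathbf X,\mathbf U,\mathbf F,\mathbf G$ and its translation into deterministic Rabin automata (DRAs) [2]. Propositions are evaluated on pairs $(\alpha,r)$. They are Boolean combinations of

- *actions*, stating that $r$ is a given rule;
- *thresholds* $\#X\ge b$ and *remainders* $\#X\equiv a \pmod m$; and
- *comparisons* $\sum_X a_X\#X=0$, with $a_X\in\mathbb Z$.

**Monitors.** A monitor maps every finite prefix of a run to a verdict, true or false, possibly at random. It is *black-box* if it only uses the truth values of the propositions, and *algorithmic* if the probability of the verdict true is a computable function of the prefix. A verdict is *wrong* if it differs from the truth value of the formula on the infinite run. A monitor is *weakly correct* on a pBPP if, for all large $n$, its $n$-th verdict is wrong with probability less than $1/2$. Eventually correct monitors are weakly correct.

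**Continuous time.** Let every process fire after an independent exponential time of rate 1. Finitely many firings occur in each bounded interval, and their sequence is distributed as the run. We use $n$ for steps and $s,t$ for times. In almost-sure statements, the constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the run. Logarithms have base 2.

**Components.** Draw an edge from $X$ to $Y$ if $Y$ occurs on the right of a rule for $X$. A *component* is a strongly connected component $\mathcal C$ of this graph. Its *mean matrix* gives the expected number of $Y$-processes that replace an $X$-process, for $X,Y\in\mathcal C$. Let $1+\rho$ be the spectral radius of this matrix.

**Definition 1.** A component $\mathcal C$ is *immortal* if each of its rules has exactly one process of $\mathcal C$ on the right (so $\rho=0$). Otherwise it is *subcritical*, *critical* or *supercritical* according to whether $\rho<0$, $\rho=0$ or $\rho>0$. A pBPP is *tame* if no critical component is reachable from an immortal one.

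**Remark 1.** If every process can terminate together with all its descendants, then no component is immortal and the pBPP is tame. Further, for fixed rules almost every choice of probabilities has no critical component. Indeed, a critical component has a type with one rule that produces processes of the component and one that does not. Shifting probability between these rules changes $\rho$, so $\rho$ is a nonconstant analytic function of the probabilities.

Let $Z_t$ be the population descending from one process of $\mathcal C$ when all types outside $\mathcal C$ are deleted. We call it a *family*, and use two classical facts [1, Ch. V].

- **(B1)** Subcritical and critical families die out almost surely. A supercritical family survives with positive probability, and almost surely on survival $e^{-\rho t}Z_t$ converges to a vector with positive entries.
- **(B2)** Every entry of $\mathbb E Z_t$ is $O(e^{\rho t})$ for $t\ge0$ and $\Theta(e^{\rho t})$ for $t\geq1$.

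**Example 1 (Running example).** Take the rules $\mathit{spawn}\colon D\to DH$, $\;h\colon H\to H$ and $Y\to YY$, with initial configuration $DY$. The components $\{D\}$ and $\{H\}$ are immortal and $\{Y\}$ is supercritical, so the system is tame. Let
$$\varphi_0=\mathbf{GF}\big(\mathit{spawn}\wedge\mathbf X(\neg h\ \mathbf U\ \mathit{spawn})\big).$$
Between the $j$-th and the $(j+1)$-th *spawn* there are $j$ processes of type $H$. None of them fires with probability $1/(j+1)$, independently for different $j$. So $\varphi_0$ holds almost surely.

## 3 Unknown probabilities

For $\theta\in(0,1)$ let $\mathcal P_\theta$ have the initial configuration $X_0Y_0D$ and the following rules, where $k\in\mathbb Z_8$:
$$X_k\xrightarrow{\theta}X_kX_{k+1},\qquad X_k\xrightarrow{1-\theta}X_k,\qquad Y_k\to Y_kY_{k+1},\qquad D\to DH,\qquad h\colon H\to H.$$
It has no critical component. Let $P_X$ be the comparison $\#X_0=\#X_4$, let $P_Y$ be $\#Y_0=\#Y_4$, and let
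$$\varphi_1=\mathbf{GF}\big(P_X\wedge(\neg h\ \mathbf U\ P_Y)\big).$$
We show that $P_X$ and $P_Y$ behave like two extremely precise clocks. The formula asks whether they nearly coincide infinitely often.

**Lemma 1.** *There are $\varepsilon>0$ and a random number $x_0$ with an atomless distribution such that, for $x_j=x_0+j\pi\sqrt2/\theta$, almost surely:*

1. *every time $t$ at which $P_X$ holds is within $O(e^{-\varepsilon t})$ of some $x_j$; and*
2. *for every large $j$, $P_X$ holds at some time within $O(e^{-\varepsilon x_j})$ of $x_j$.*

*Proof.* Let $\omega=e^{i\pi/4}$ and $u_j(t)=\sum_k\omega^{jk}\,\#X_k(t)$. Checking coefficients gives $\#X_0-\#X_4=\frac12\operatorname{Re}(u_1+u_3)$.

The drift of $u_j$ is $\theta\omega^ju_j$, so $M_j(t)=e^{-\theta\omega^jt}u_j(t)$ is a martingale with $M_j(0)=1$. The jumps of $u_j$ have modulus 1 and expected rate $\theta e^{\theta t}$. Hence
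$$\mathbb E|M_j(t)-M_j(s)|^2=\int_s^t\theta\, e^{\theta v(1-2\operatorname{Re}\omega^j)}\,dv .$$
For $j=1$ the exponent is negative, so $M_1$ converges in $L^2$ to some $W$ with $\mathbb EW=1$. Doob's inequality and the Borel–Cantelli lemma give $M_1(t)=W+O(e^{-\varepsilon t})$ for some $\varepsilon>0$. For $j=3$, Doob's inequality gives $\mathbb E\sup_{n\le t\le n+1}|u_3(t)|^2=O(e^{\theta n})$, and so $u_3(t)=O(e^{0.6\theta t})$ almost surely. With $a=\theta/\sqrt2>0.6\theta$ and a possibly smaller $\varepsilon$, we obtain
$$e^{-at}(\#X_0-\#X_4)=\tfrac12|W|\cos(at+\arg W)+O(e^{-\varepsilon t}).\tag{1}$$

Let $\tau$ be the time at which $X_1$ is first produced. Then $W=e^{-\theta\omega\tau}(W'+\omega W'')$, where $W',W''$ are copies of $W$ and $\tau,W',W''$ are independent. Since $\tau$ has a density, $\arg W$ is atomless on $\{W\ne0\}$. In particular $W$ has no nonzero atom, so $\Pr(W=0)=\Pr(W=0)^2$. As $\mathbb EW=1$, this probability is 0.

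Let $x_0<x_1<\cdots$ be the nonnegative zeros of the cosine in (1). Part 1 follows from (1). Part 2 follows because $\#X_0-\#X_4$ changes sign near $x_j$ and moves by at most 1 per step. ∎

The same proof with $\theta=1$ applies to $P_Y$, and yields times $y_k=y_0+k\pi\sqrt2$ with $y_0$ independent of $x_0$.

**Theorem 1.** *In $\mathcal P_\theta$, the formula $\varphi_1$ has probability 1 if $\theta$ is irrational and probability 0 if $\theta$ is rational. No monitor for $\varphi_1$ is weakly correct on $\mathcal P_\theta$ for all $\theta$ in a nonempty open interval.*

*Proof.* Put $\xi=(y_0-x_0)/(\pi\sqrt2)$, which is almost surely irrational. Then
$$y_k-x_j=\pi\sqrt2\,(k-j/\theta+\xi).$$
Condition on all firings other than those of $h$. The firings of $h$ then form a Poisson process of rate $\#H(t)\sim t$.

Assume $\theta$ is rational. The numbers $k-j/\theta$ have a common denominator, so $|y_k-x_j|$ is bounded away from 0. By Lemma 1 there is $\delta>0$ such that late times satisfying $P_X$ are at distance at least $2\delta$ from times satisfying $P_Y$. By Borel–Cantelli, only finitely many intervals $[j\delta,(j+1)\delta]$ contain no $h$. So $\varphi_1$ fails.

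Assume $\theta$ is irrational. There are infinitely many reduced fractions $p/q$ with $|1/\theta-p/q|<1/q^2$. As $j$ ranges over $q\le j<2q$, the number $jp/q$ takes every multiple of $1/q$ modulo 1. So we can choose such a $j$, and an integer $k$, with $k-jp/q+\xi\in[3/q,4/q)$. Then
$$1/q<k-j/\theta+\xi<6/q .$$
By Lemma 1, for large $q$ there are times $s<s'$ with $s=\Theta(q)$ and $s'-s=O(1/q)$ such that $P_X$ holds at $s$ and $P_Y$ holds at $s'$. The probability that $[s,s']$ contains no $h$ is bounded below independently of $q$. Infinitely many of these intervals are disjoint, so $\varphi_1$ holds by the second Borel–Cantelli lemma.

Finally, let $f_n(\theta)$ be the probability that the $n$-th verdict of a given monitor is true. It is a polynomial in $\theta$. If the monitor is weakly correct on an interval, then the irrational points of the interval are those of
$$\bigcup_m\bigcap_{n\ge m}\{\theta: f_n(\theta)\ge 1/2\}.$$
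So they form a countable union of relatively closed sets, contradicting Baire's category theorem. ∎

**Remark 2.** The maximum likelihood estimate of $\theta$ is a quotient of two counts, hence rational, and it eventually lies in $(0,1)$. The verdict derived from it is therefore eventually always false, which is wrong for almost every $\theta$.

## 4 Known probabilities

Let $\mathit{Inf}$ be the set of indices of infinite computably enumerable sets. It is $\Pi_2$-complete, and so not in $\Sigma_2$ [22].

**Theorem 2.** *There are a set of rules with rational probabilities and no critical component, and an LTL formula $\varphi_2$ with comparisons, such that the following holds. From the initial configuration $RD_0I^e$, the formula $\varphi_2$ has probability 1 if $e\in\mathit{Inf}$ and probability 0 otherwise.*

The system has a small recurrent part that replays every finite computation of a counter machine infinitely often. The difficulty is to count each computation only finitely often, but at least once with constant probability, although the formula has no influence on the system. We do this by requiring each replay to win a race. For a computation of length $L$, the race can be won with constant probability up to a time exponential in $L$, which is long enough for a replay to appear. In the long run it is won at time $t$ with probability $O(t^{-2})$, which is summable.

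### 4.1 The system and the formula

Fix a deterministic counter machine with counters $c_1,\dots,c_d$, initially 0, and a read-only input $e$. Each of its $m$ transitions $\tau$ has a source state, a target state, an effect $\Delta\in\{-1,0,1\}^d$, and a guard built from the tests $c_i=0$ and $c_1=e$. The machine runs forever from the state $q_0$, and enters the state $\mathit{out}$ infinitely often iff $e\in\mathit{Inf}$. Such a machine exists [20]: it copies $e$, enumerates the $e$-th set, and enters $\mathit{out}$ for each new element. Let $\mathit{Out}_e$ be the set of $L\ge1$ such that its $L$-th transition enters $\mathit{out}$.

The *register* consists of the types $R,K,C_1,\dots,C_d$. It has one rule for each transition $\tau$, and the rules shown beside it:
$$\mathit{start}\colon R\to RKC_1\cdots C_d,\qquad \tau\colon K\xrightarrow{1/(3m)}K^2\prod_iC_i^{1+\Delta_i},\qquad K\xrightarrow{2/3}\epsilon,\qquad C_i\to\epsilon .$$
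It is *empty* if it contains only $R$. The *generators* have the rules
$$D_0\to D_0D_1,\qquad D_1\to D_1D_2H,\qquad D_2\to D_2D_3,\qquad D_3\to D_3AB .$$
The remaining rules are $I\to I$, $\;h\colon H\to H$, and the two *flips* $\mathit{up}\colon B\to A$ and $\mathit{down}\colon A\to B$. Every component is immortal or subcritical. Let
$$N=\#A+\#B,\qquad S=(\#A-\#B)/2 .$$
Only flips change $S$. A flip is *up* with probability $1/2-S/N$.

Fix an integer $\gamma$ such that
$$(6m(d+1))^{-L}\,e^{-2(d+1)(L+1)}\ge2^{-\gamma L}\quad\text{for all }L\ge1,\tag{2}$$
and put $M=4\gamma+5$.

We represent $c_i$ by $\#C_i-\#K$ and $e$ by $\#I$, so that guards become Boolean combinations of comparisons. We use four abbreviations:

- $\mathit{reg}$ says that a register rule is applied.
- $\mathit{from}_q$ says that the rule is a transition leaving $q$ whose guard holds.
- $\mathit{to}_q$ says that the rule is a transition entering $q$.
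- $\mathbf N\psi=\mathbf X(\neg\mathit{reg}\ \mathbf U\ (\mathit{reg}\wedge\psi))$ says that $\psi$ holds at the next register step.

Define
$$\begin{aligned}
\mathit{begin}&=\mathit{start}\wedge(\text{the register is empty})\wedge\mathbf N\,\mathit{from}_{q_0},\\
\mathit{link}&=\textstyle\bigwedge_q(\mathit{to}_q\to\mathbf N\,\mathit{from}_q),\\
\mathit{climb}&=(S=0)\wedge\mathit{up}\wedge\big((\neg\mathit{down}\wedge\neg\mathit{reg})\ \mathbf U\ (S=M\cdot\#K)\big),\\
\mathit{race}&=(\neg\mathit{reg}\wedge\neg\mathit{climb})\ \mathbf U\ (h\wedge S=0),\\
\varphi_2&=\mathbf{GF}\big(\mathit{begin}\wedge(\mathit{link}\ \mathbf U\ (\mathit{to}_{\mathit{out}}\wedge\mathbf X\,\mathit{race}))\big).
\end{aligned}$$

**Definition 2.** An *$L$-replay* is a sequence of consecutive register steps consisting of *start*, applied to the empty register, followed by the first $L$ transitions of the machine on input $e$. A *win* is a firing of $h$ while $S=0$. An *$L$-sprint* is a sequence of $M(L+1)$ consecutive flips, all of them *up*, that starts at $S=0$.

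After $j$ transitions of a replay we have $\#K=j+1$ and $\#C_i=j+1+c_i$. By induction on $j$, the formula $\varphi_2$ holds iff infinitely many $L$-replays with $L\in\mathit{Out}_e$ are followed by a position satisfying *race*.

After an $L$-replay, and before the next register step, *climb* can hold only where an $L$-sprint starts. Conversely, if an $L$-sprint starts before the first win, then *race* fails. Indeed, no win occurs during the sprint, and either a register step occurs before the sprint ends or *climb* holds at its start.

By the law of large numbers for Poisson processes, almost surely
$$\#H(t)\sim t^2/2,\qquad N(t)\sim t^4/12 .$$
From now on we condition on a history of the generators with these properties. The register, the firings of $h$ and the flips are then independent. The last two occur at the times of Poisson processes with rates $\#H(t)$ and $N(t)$.

### 4.2 Each computation counts finitely often

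**Lemma 2.** *For every $L$, almost surely only finitely many $L$-replays are followed by a position satisfying race.*

*Proof.* Condition also on the register, and let $s_1<s_2<\cdots$ be the times at which $L$-replays end. Since *start* fires at rate 1, we have $s_j\ge j/2$ for large $j$.

Fix a large $s=s_j$ and consider the successive sojourns of $S$ at 0 after time $s$. Given the past, a sojourn contains a win with probability at most $\sup_{t\ge s}\#H(t)/N(t)=O(s^{-2})$. While $S<M(L+1)\le N/4$, a flip is *up* with probability at least $1/4$. So, given the past, the flip that ends a sojourn starts an $L$-sprint with probability at least $\delta=4^{-M(L+1)}$. Whether it did is known when the next sojourn begins.

Hence a win precedes the first sprint with probability at most $\sum_{i\geq0}(1-\delta)^i\cdot O(s^{-2})$. For fixed $L$ this is $O(j^{-2})$, and Borel–Cantelli applies. ∎

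### 4.3 Long computations count with constant probability

**Lemma 3.** *If $\mathit{Out}_e$ is infinite, then $\varphi_2$ holds almost surely.*

*Proof.* Let $T_L=2^{(\gamma+1)L}$. Call $[s,s+1]\subseteq[T_L,2T_L]$ an *$L$-window* if an $L$-replay ends at time $s$ and no register step occurs in $(s,s+1]$.

**Claim 1.** *The probability that an $L$-window exists tends to 1 as $L\to\infty$.*

The function $(2d+3)\#K+\sum_i\#C_i$ has drift at most $3d+3-\#K-\sum_i\#C_i$, and the register can always become empty. By Foster's criterion, the cycles between returns to the empty register, which are independent and identically distributed, have a finite mean duration $\mu$.

After $j$ transitions of a replay the register has at most $2(d+1)(j+1)$ processes, of which $j+1$ have type $K$. So the next register step continues the replay with probability at least $1/(6m(d+1))$. By (2), a cycle begins with an $L$-replay followed by an idle time unit with probability at least $2^{-\gamma L}$.

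With probability tending to 1, the cycles numbered between $1.25\,T_L/\mu$ and $1.75\,T_L/\mu$ lie inside $[T_L,2T_L]$. The probability that none of them begins in the required way is $\exp(-\Omega(2^L))$. This proves the claim.

Choose $L_1<L_2<\cdots$ in $\mathit{Out}_e$ so that the failure probabilities in Claim 1 are summable and $T_{L_{j+1}}\ge4T_{L_j}$. Almost surely, for all large $j$ there is an $L_j$-window $[s_j,s_j+1]$. Condition on the register and fix these windows.

**Claim 2.** *Almost surely, for all large $j$ no $L_j$-sprint starts in the $j$-th window.*

An $L$-window contains $O(T_L^4)$ flips in expectation. Given the times of the flips, each of them starts an $L$-sprint with probability at most $2^{-M(L+1)}$. The product is $O(2^{-L})$ by the choice of $M$, and Borel–Cantelli applies.

**Claim 3.** *There is $c>0$ such that, for large $s$ and given any history up to time $s/2$, the interval $[s,s+1]$ contains a win with probability at least $c$.*

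The processes of types $A$ and $B$ flip independently at rate 1, and are created in opposite pairs. So the conditional mean of $S(s)$ is $S(s/2)e^{-s}=o(1)$, and its conditional variance is at most $N(s)/4\sim s^4/48$. By Chebyshev's inequality, $|S(s)|\le s^2$ with probability at least $1/2$.

A flip at $S\ne0$ decreases $|S|$ with probability at least $1/2$. Decide the flips after time $s$ by independent uniform random numbers, and use the same numbers to drive a reflected simple random walk $V$ with $V_0=|S(s)|$, so that at equal positions $|S|$ decreases whenever $V$ does. The two have the same parity, and so $|S|\le V_i$ after the $i$-th flip.

Let $n=\lfloor s^4/20\rfloor$. If $V_0\le s^2$, then with probability bounded away from 0 the walk reaches 0 within $n/2$ steps and returns there at least $s^2$ times in the next $n/2$ steps. This follows from the limit laws for first passages and returns [14, Ch. III]. Fix such a walk. It determines $s^2$ indices $i\le n$ such that $S=0$ after the $i$-th flip.

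The times of the flips and of $h$ are independent of $V$. With probability $1-o(1)$, the first $n+1$ flips fall in $[s,s+1]$. In that interval $\#H/(\#H+N)\ge s^{-2}$. So the probability that, for each of our indices $i$, the $(i+1)$-th flip falls in the interval with no $h$ since the $i$-th is at most $(1-s^{-2})^{s^2}\le1/e$. The claim follows.

Since $s_j+1\le s_{j+1}/2$, Claim 3 and Lévy's conditional Borel–Cantelli lemma show that infinitely many windows contain a win. By Claim 2, *race* holds after all but finitely many of the corresponding replays. ∎

Lemmas 2 and 3 prove Theorem 2. Let $\mathcal P_*$ be the pBPP with the additional rules $Z\xrightarrow{1/2}ZI$ and $Z\xrightarrow{1/2}RD_0$, and initial configuration $Z$.

**Corollary 1.** *No algorithmic monitor for $\varphi_2$ is weakly correct from all the configurations $RD_0I^e$. No algorithmic monitor for $\varphi_2$ is eventually correct on $\mathcal P_*$. The probability of $\varphi_2$ in $\mathcal P_*$ is not the limit of a computable sequence of rationals.*

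*Proof.* Let $p_{e,n}$ be the probability that the $n$-th verdict from $RD_0I^e$ is true. It is computable from $e$ and $n$. Weak correctness gives
$$e\in\mathit{Inf}\iff\exists n_0\,\forall n\ge n_0\colon p_{e,n}\ge1/2,$$
which is a $\Sigma_2$ definition of $\mathit{Inf}$, a contradiction.

In $\mathcal P_*$, the prefix in which $Z$ fires $e+1$ times in a row and reaches $RD_0I^e$ has positive probability. Feeding it first to an eventually correct monitor for $\mathcal P_*$ would contradict the first statement.

Finally, the probability of $\varphi_2$ is $\sum_{e\in\mathit{Inf}}2^{-e-1}$. This number is irrational, so a computable sequence converging to it would compute $\mathit{Inf}$ in the limit. ∎

## 5 Computing the verdict without comparisons

Fix a formula $\varphi$ and a DRA for it. At step $n$, the *window monitor* considers the set of states that the DRA visited between steps $2^{\lfloor\sqrt{\log n}\rfloor}$ and $n$. It outputs true iff this set satisfies the Rabin condition. The monitor is black-box and depends only on $\varphi$.

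**Theorem 3.** *The window monitor is eventually correct on every tame pBPP, for every interpretation of the atomic propositions of $\varphi$ that uses no comparisons.*

An *observer* is a deterministic finite automaton that reads the pairs $(\min(\alpha_n,b),r_n)$, where $b$ is a constant and the minimum is componentwise. Remainders can be tracked from the rules, so without comparisons the DRA is simulated by an observer. Theorem 3 therefore follows from the next result, which shows that the window eventually contains exactly the states visited infinitely often.

**Theorem 4.** *For every tame pBPP and every observer, almost surely each state that the observer visits infinitely often is visited between steps $n$ and $n^{\log n}$, for all large $n$.*

We prove the stronger bound $2^{O((\log n)^{3/2})}$, which is unaffected by removing a prefix of the run. We split the types into a recurrent part and a part whose counts have deterministic orders of magnitude (Section 5.1). We then show that each behaviour of the observer around time $t$ has probability $\Theta(1)$, $\Theta(1/t)$ or $O(1/t^2)$ (Section 5.2). The last kind can be neglected, and the others recur quickly (Section 5.3).

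### 5.1 Small and large types

If the population dies out, the observer is eventually periodic and there is nothing to prove. Otherwise let $\Lambda$ be the set of types present at arbitrarily late times. Almost surely each rule of such a type is applied infinitely often, so $\Lambda$ is closed under edges, and from some integer time on only types of $\Lambda$ are present.

There are countably many choices for that time, the configuration, the observer state and $\Lambda$. By the Markov property, we may thus fix an edge-closed set $\Lambda$, start from a configuration over $\Lambda$, and work on the event $E$ that all types of $\Lambda$ are present at arbitrarily late times. We discard the other types and assume $\Pr(E)>0$. By (B1), every *source* component, meaning one without predecessors, is immortal or supercritical.

**Definition 3.** A component is *small* if it is an immortal source, or if it is subcritical and all its predecessors are small. Otherwise it is *large*. Types and rules are small or large according to their component, where a rule belongs to the component of its left-hand side.

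In Example 1, $D$ is small, and $H$ and $Y$ are large.

The restriction $y$ of the configuration to the small types evolves on its own. Add an independent Poisson clock of rate $\kappa\geq 1$, to be fixed in Section 5.2. A *beat* is a tick of this clock or a firing of a small process. Beats occur at rate $\eta(y)=\kappa+|y|$.

The number of processes in immortal sources is constant. The mean matrix $M'$ of all the other small types has spectral radius less than 1. Give these types the weights $(\mathrm{Id}-M')^{-1}\mathbf 1$, so that a firing of any of them lowers the total weight by 1 in expectation. Then the total weight has bounded increments and, outside a finite set, drift at most $-1/2$ per beat. Under these conditions the hitting times of the finite set have exponential tails [16]. So $y$ almost surely reaches a recurrent state $y_0$, and the number of beats needed to return to $y_0$ has an exponential tail.

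By the Markov property we may start at $y_0$. The returns to $y_0$ cut time into *cycles*. By the law of large numbers, the $i$-th cycle starts at a time $s_i\sim\mu i$ for some $\mu>0$. Likewise, on $E$ each small rule is applied $\sim ct$ times up to time $t$, for some $c>0$.

A *monomial* is a function $t^ke^{\lambda t}$ with $k\in\mathbb Z$ and $\lambda\in\mathbb R$.

**Lemma 4.** *Every large type $X$ has a monomial $m_X$ with $k,\lambda\ge0$ and $m_X(t)\to\infty$ such that $\#X(t)=\Theta(m_X(t))$ almost surely on $E$. The monomial does not depend on the run or on $\kappa$.*

*Proof.* We first bound the moments of a family. Let $v$ be the positive right Perron vector of its mean matrix, and let $V=v\cdot Z_t$. Then $e^{-\rho t}V$ is a martingale. Since the jumps are bounded, $\frac{d}{dt}\mathbb EV^p\le p\rho\,\mathbb EV^p+O(\mathbb EV^{p-1})$ for $p\geq2$. By induction on $p$,
$$\mathbb E|Z_t|^p=\begin{cases}O(e^{\rho t})&\text{if the component is subcritical or immortal,}\\ O((1+t)^{p-1})&\text{if it is critical,}\\ O(e^{p\rho t})&\text{if it is supercritical.}\end{cases}\tag{3}$$

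We treat the large components $\mathcal C$ in topological order. An *arrival* is a process of $\mathcal C$ that is present initially or produced from outside $\mathcal C$. Let $a_j$ be the number of arrivals during $[j,j+1)$.

If $\mathcal C$ has a large predecessor, let $m(t)=t^ke^{\lambda t}$ be the fastest-growing monomial of a large predecessor. A rule for $X$ is applied at a rate proportional to $\#X$, and eventually $m(j)\ge j$. So Chernoff bounds and Borel–Cantelli give $a_j=\Theta(m(j))$, the small rules contributing only $o(j)$. If $\mathcal C$ has no large predecessor, put $m=1$ and $\lambda=0$.

The monomials constructed below have exponent $\max(\lambda,\rho)$. A critical component is reachable from a source, which by tameness is supercritical. So $\lambda>0$ if $\mathcal C$ is critical. In particular, if $\mathcal C$ has no large predecessor, then it is supercritical, or it is immortal and $\sum_{j<n}a_j=\Theta(n)$.

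Condition on the history of the other components from which $\mathcal C$ is reachable. The arrivals are now fixed, and they start independent families.

*Case $\rho>\lambda$.* Put $m_X=e^{\rho t}$. The $v$-weight of the population of $\mathcal C$, multiplied by $e^{-\rho t}$, is a nonnegative submartingale with expectation $O(\sum_ja_je^{-\rho j})<\infty$. So it is almost surely bounded. Some family survives, by the definition of $E$ if $\mathcal C$ is a source, and because there are infinitely many families otherwise. Now (B1) gives the lower bound.

*Case $\rho\le\lambda$.* Put $m_X=m$ if $\rho<\lambda$, and $m_X=t\cdot m$ if $\rho=\lambda$. In both cases $m_X(t)\ge t$ eventually. By (B2), the mean of $\#X(n)$ at an integer time $n$ is $\Theta(m_X(n))$.

Let $\Sigma_p$ be the sum of the $p$-th moments of the family sizes at time $n$. By independence, the fourth central moment of $\#X(n)$ is $O(\Sigma_4+\Sigma_2^2)$. For $p\in\{2,4\}$, (3) gives the following bounds.

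- If $\mathcal C$ is subcritical or immortal, then $\Sigma_p=O(m_X(n))$.
- Otherwise $\lambda>0$. If $\rho<\lambda$, then $\Sigma_p\le n^{O(1)}e^{\max(\lambda,p\rho)n}$, and $\max(\lambda,p\rho)<p\lambda$.
- If $\rho=\lambda>0$, then $\Sigma_p=O(e^{p\lambda n})$, while $m_X(n)\ge ne^{\lambda n}$.

In each case $\#X(n)$ deviates from its mean by a factor of 2 with probability $O(n^{-2})$. This proves the lemma at integer times.

For the remaining times, suppose that $u$ processes of type $X$ are present at a stopping time. Except with probability $e^{-\Omega(u)}$, at least $u/3$ of them do not fire during the next time unit. Applying this at time $n$ extends the lower bound to $[n,n+1]$. For the upper bound apply it, for each integer $c$, at the first time in $[n,n+1]$ at which $\#X>3c\,m_X(n+1)$. Borel–Cantelli concludes both arguments. ∎

### 5.2 The cost of a move

Fix an observer state $f$. Extend the observer by two bits, recording whether $f$ was visited in the current cycle and in the previous one. The bits are shifted at the beat that ends a cycle. This is harmless, because the argument below allows any deterministic update at beats. Let $Q$ be the resulting set of states.

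For a large rule $r$ of type $X$ let $m_r=m_X$. For an integer $J\ge1$, let $\sigma_J$ be the first time $t\ge J$ at which some large type has fewer than $b$ processes, or the rate of some large rule $r$ leaves $[m_r(t)/J,\,Jm_r(t)]$. By Lemma 4, almost surely on $E$ we have $\sigma_J=\infty$ for some $J$.

Fix $J$. From time $\sigma_J$ on, feed the observer with artificial large rules at rates $m_r(t)$, and show it the value $b$ for all large types. It suffices to analyse this modified process. In it, from time $J$ on, the rates stay within the above bounds, and the effect of a large rule on the observer depends only on the rule and on $\min(y,b)$.

A *move* is a triple $(y,q,q')$, describing that the observer goes from $q$ to $q'$ between two consecutive beats while the small part is $y$. Consider the finite chain on $Q$ in which each large rule $r$ acts at the constant rate $m_r(t)$, and which is stopped at rate 1. Let $g(t)$ be the probability that this chain, started at $q$, stops at $q'$.

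We use the matrix-forest theorem [5]. Give a spanning forest of $Q$, with edges directed towards the roots, the product of the rates of its edges and of the stopping rates of its roots as its weight. Then $g(t)$ is the weight of the forests in which the root of $q$ is $q'$, divided by the weight of all forests. This has two consequences.

First, $g$ is zero or has the order of a monomial. Since $g\le1$, the next definition covers all cases.

**Definition 4.** The *cost* of a move is 0 if $g(t)=\Theta(1)$, is 1 if $g(t)=\Theta(1/t)$, and is 2 if $g(t)=O(1/t^2)$.

Second, each weight has $|Q|$ factors. So changing every rate by a factor of at most $F$ changes the stopping probability by a factor of at most $F^{w}$, where $w=2|Q|$. This remains true if the changed rates depend on time and on the history. Indeed, choosing rates from given intervals is a finite discounted Markov decision problem, whose maximal and minimal values are attained by choices that depend only on the current state [21].

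Choose $\beta\geq0$ such that $m_r(t+s)\le e^{\beta s}m_r(t)$ for all large rules $r$, all $t\ge1$ and all $s\ge0$. Fix $\kappa>2w\beta+1$.

**Lemma 5.** *There are positive constants $c_0$, $c(y)$ and $u(y)$ with the following property. Suppose a beat at time $t\ge J$ leaves the small part at $y$ and the observer at $q$. Given the past, the move $(y,q,q')$ has probability at most $c_0\,\eta(y)\,g(t)$. With probability at least $c(y)g(t)$, it occurs and the next beat comes within $u(y)$ time units.*

*Proof.* Write $\eta=\eta(y)$ and $g=g(t)$. Let $p(s)$ be the probability that the observer is at $q'$ at time $t+s$ if beats are suppressed. The time of the next beat is independent of the large processes, so the move has probability $\int_0^\infty\eta e^{-\eta s}p(s)\,ds$.

Define $p_u$ like $p$, but with the rates replaced by $m_r(t)$ after time $t+u$. Then $p_u=p$ on $[0,u]$, and all rates are within a factor $F_u=Je^{\beta u}$ of the constant ones. Therefore
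$$\int_0^\infty e^{-s}p_u(s)\,ds\le F_u^w\,g,\qquad\int_0^\infty\eta e^{-\eta s}p_u(s)\,ds\ge(\eta F_u)^{-w}g .$$
The first inequality, with $u=j+1$, bounds the contribution of $s\in[j,j+1]$ by $\eta e^{-(\eta-1)j}F_{j+1}^w\,g$. Summing over $j$ gives the upper bound, because $\eta-1\ge\kappa-1>w\beta$. The two inequalities together give
$$\int_0^u\eta e^{-\eta s}p(s)\,ds\ge\big((\eta F_u)^{-w}-\eta e^{-(\eta-1)u}F_u^w\big)\,g .$$
Since $\eta-1>2w\beta$, the bracket is positive for large $u$. ∎

Let $z_i\in Q$ be the state of the observer at the start of the $i$-th cycle. Define $\operatorname{cost}(z,z')$ as the least total cost of the moves in a cycle that leads from $z$ to $z'$, capped at 2. The minimum ranges over all sequences of beats that form a cycle with positive probability, and all choices of moves between them. Every $z$ has a successor of cost 0, since for fixed $y$ and $q$ the functions $g$ add up to 1.

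**Lemma 6.** *If $s_i\ge J$, then given the past, $z_{i+1}=z'$ has probability $O(s_i^{-\operatorname{cost}(z_i,z')})$. If the cost is at most 1, this probability is $\Theta(s_i^{-\operatorname{cost}(z_i,z')})$. The constants are deterministic.*

*Proof.* The sequence of rules and ticks at the beats is a Markov chain of its own. Given $y$, it is independent of the time to the next beat and of the large processes. So Lemma 5 remains valid when we condition on this sequence.

For the lower bound, fix a cheapest cycle and multiply the lower bounds of Lemma 5 along it. All its moves then start in $[s_i,s_i+O(1)]$.

For the upper bound, note that there are only finitely many functions $g$. Let $U$ be the sum of $\eta(y)$ over the moves of the cycle. A cycle with $\ell$ beats has $U=O(\ell^2)$, so $\mathbb EU^2<\infty$. Given the sequence of beats, some move has positive cost with probability $O(U/s_i)$. Some move has cost 2, or two moves have cost 1, with probability $O(U/s_i^2+U^2/s_i^2)$. Now take expectations. ∎

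### 5.3 Bounding the gaps

**Lemma 7.** *Almost surely, every state that occurs infinitely often in $z_1z_2\cdots$ occurs at an index in $[i,i^{5/4}]$, for all large $i$.*

*Proof.* Since $s_i\sim\mu i$, we may replace $s_i$ by $i$ in Lemma 6. Formally, for each integer $J'$, from the first $i\ge J'$ with $s_i\notin[\max(J,i/J'),J'i]$ we continue with transition probabilities proportional to $i^{-\mathrm{cost}}$. Almost surely, for some $J'$ this never happens.

Call an edge $(z,z')$ *free* if it has cost 0, and call a state *stable* if it lies in a bottom strongly connected component of the free edges. From every state, a stable state is reached within $|Q|$ steps with probability bounded below. So the expected time to reach one is bounded.

An *excursion* is a nonempty path from a stable state to the next stable state. If its first edge is free, it ends at once. So an excursion starting at index $i$ has total cost at least 2 only if its first edge has cost 2, or its first edge has cost 1 and a later one is not free. Both events have probability $O(i^{-2})$. Hence almost surely all late excursions have cost at most 1.

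Fix a state $z$. Call a stable state *live* if it starts a concatenation of excursions, each of cost at most 1, that passes through $z$. If $z$ occurs infinitely often, then every stable state that occurs late enough is live.

**Claim.** *There are $c_1>0$ and $c_2>1$ such that, for large $i$ and given the past, with probability at least $c_1$ either $z$ or a stable state that is not live occurs at an index in $[i,c_2i]$.*

First reach a stable state. If it is live, follow a fixed path witnessing this. A free edge of the path is taken with probability bounded below. Any other edge $e$ of the path has cost 1 and starts at a stable state.

Suppose we are at that state at index $j$, and split $[j,2j]$ into blocks of $|Q|$ steps. As long as only free edges are taken, we stay in the same bottom component. In each block we take an edge that is not free with probability $O(1/j)$. With probability $\Omega(1/j)$ we walk along free edges to the source of $e$ and take $e$. So the first edge that is not free is $e$, and is taken by index $2j$, with probability at least
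$$\lfloor j/|Q|\rfloor\cdot(1-O(1/j))^{j}\cdot\Omega(1/j)=\Omega(1).$$
The path has bounded length, so the claim follows.

Iterating the claim, neither kind of state occurs in $[i,i^{9/8}]$ with probability $O(i^{-\varepsilon})$, for some $\varepsilon>0$. Apply Borel–Cantelli along the powers of two. If $z$ occurs infinitely often, it therefore occurs in $[2^k,2^{9k/8}]$ for all large $k$. Every interval $[i,i^{5/4}]$ with large $i$ contains one of these intervals. ∎

*Proof of Theorem 4.* Suppose $f$ is visited infinitely often. Then some state whose bit for the previous cycle is set occurs infinitely often among the $z_i$. By Lemma 7 and $s_i\sim\mu i$, the state $f$ is visited during the time interval $[t,t^{3/2}]$, for all large $t$.

Let $n(t)$ be the number of steps up to time $t$. It is asymptotic to the integral of the population size. By Lemma 4, $\log n(t)=\Theta(t)$ if some $m_X$ grows exponentially, and $\log n(t)=\Theta(\log t)$ otherwise. In both cases
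$$\log n\big((t+1)^{3/2}\big)=O\big((\log n(t))^{3/2}\big),$$
which is the required bound. ∎

**Remark 3.** For a tame pBPP with rational probabilities and a formula without comparisons, the probability that the $n$-th verdict of the window monitor is true is a computable rational. By Theorem 3 it converges to the probability of the formula. This contrasts with the last statement of Corollary 1.

## 6 Complexity

The window monitor stores the current state of the DRA, the step number, and the last visit to each state. For a DRA with $k$ states this takes $O(k\log n)$ bits, regardless of the size of the configuration.

On finite chains it suffices to inspect the second half of the trace, as in [11]. On tame pBPPs it does not even suffice to go back to step $n^\varepsilon$.

**Proposition 1.** *In Example 1, take the deterministic Büchi automaton for $\varphi_0$ that enters an accepting state whenever it reads a spawn with no $h$ since the previous one. For every $\varepsilon>0$, the monitor with window $[n^\varepsilon,n]$ is almost surely wrong infinitely often.*

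*Proof.* The formula holds almost surely. Fix an integer $c>\max(1,1/\varepsilon)$. The probability that no accepting state is entered after the $j$-th *spawn* and up to the $cj$-th is
$$\prod_{i=j}^{cj-1}\frac{i}{i+1}=\frac1c .$$
These events are independent for $j=c,c^2,c^3,\dots$, so infinitely many of them occur. The $j$-th *spawn* happens at time $\sim j$. By (B1) for $Y$, this is step $e^{(1+o(1))j}$. So infinitely often the window contains no accepting state. ∎

## 7 Conclusion

We have studied whether eventually correct verdicts extend from finite Markov chains to pBPPs under the uniform process scheduler. With comparisons they do not. Unknown real probabilities can defeat every monitor, and known rational probabilities can defeat every algorithm. Both failures occur in tame systems. Without comparisons, one black-box monitor per formula is eventually correct on all tame systems.

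Two questions remain. The first is whether Theorem 3 holds without tameness. A critical component fed at a bounded rate has no deterministic order of magnitude, so Lemma 4 fails for it. The second is whether a monitor that sees the configurations of a tame pBPP can accompany its verdict with a statistically valid confidence score.
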